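\documentclass[12pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\X}{\mathsf X}
\newcommand{\Zs}{\mathsf Z}
\newcommand{\Hel}{\mathsf H}
\newcommand{\I}{\mathbb I}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\MSE}{MSE}

\begin{document}

\title{An Exact Coupling of Particle Filters that Retains the Forward Rate in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
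Multilevel filtering of a partially observed diffusion needs two particle filters, with time steps $h$ and $2h$, that stay close to each other. Without data, $N$ coupled pairs of Euler paths give a variance of order $h^\beta/N$, where $\beta=2$ for a constant diffusion coefficient and $\beta=1$ otherwise. The usual coupled resampling halves this `forward' exponent. The Wasserstein coupling of Ballesio, Jasra, von Schwerin and Tempone recovers order $h$, but only in dimension one and as $N\to\infty$. We construct a coupling of two ordinary bootstrap particle filters that keeps the forward rate in every dimension. Its marginals are exact, it needs no transition density, and its expected cost per observation is $\mathcal O(N/h)$. For elliptic diffusions on the torus, the mean square error of the level difference is at most $Ch^\beta/N$ for all $h$, all $N$ above a fixed constant and all times, with no contractivity assumption. On $\R^d$ the same bound holds at each fixed time once $N$ exceeds $h^{-\beta}$ by a logarithmic factor. The main device is a one-dimensional quantile coupling along a random curve of Brownian increments that joins two parents.
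\end{abstract}

\section{Introduction}

A hidden Markov model describes a signal that evolves at random and is seen only through noisy measurements. We study the case where the signal is a diffusion and the measurements arrive at regular times. The task is to update the conditional law of the current state, the filter, as each measurement comes in. The standard tool is the bootstrap particle filter (PF), which alternately moves $N$ samples with the dynamics and resamples them according to the likelihood \cite{fk}.

In practice the diffusion is replaced by an Euler scheme with step $h$. Multilevel Monte Carlo \cite{giles} lowers the resulting cost by estimating the differences between consecutive discretizations. Without data, one drives both schemes by the same Brownian path, and $N$ such pairs give a variance of order $h^\beta/N$. Here $\beta=2$ if the diffusion coefficient is constant and $\beta=1$ in general. This is the \emph{forward rate}. With data one must couple two PFs, and the basic question is whether the forward rate can survive resampling.

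The multilevel PF of \cite{mlpf} couples the resampled indices maximally. It works in any dimension, but its variance bound is $\mathcal O(h^{\beta/2}/N)$. Optimal transport between the two particle clouds was tried in \cite{gregory,jacob,sen}, with numerical support. Ballesio et al.\ \cite{bjst} resample both clouds through their quantile functions with a common uniform variable. For a compact one-dimensional state space they bound the asymptotic variance by $C_nh$ at time $n$, and they observe the order $h^2$ numerically for a constant diffusion coefficient. They leave open the extension to higher dimensions and the finite-sample bound. For non-contractive dynamics they add the Radon--Nikodym weights of \cite{fang}.

Jasra and Yu \cite{jy} prove a time-uniform bound of almost order $h$ on the same asymptotic variance. They also couple the two particle \emph{predictors} maximally, which gives order $h$ in any dimension but requires the transition densities. Two recent papers replace resampling by fitted transport kernels. Zhao and Jasra \cite{zj} bound the variance at a fixed time under a propagation-of-chaos hypothesis, with an extra term for the fitting error. Beh, Del Moral and Jasra \cite{bdj} treat noiseless observations and obtain order $h^\beta$ under conditions on the fits, leaving the factor $1/N$ open. They also show that the loss under maximally coupled resampling is real.

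We show that two unmodified bootstrap PFs can be coupled at the forward rate in every dimension, at the same order of expected cost as running one of them. On the torus the bound holds for finite $N$ and uniformly in time, even when nearby paths of the signal separate (Theorem~\ref{thm:torus}). On $\R^d$ we prove a finite-sample bound at each fixed time (Theorem~\ref{thm:rd}). As far as we know, no coupling of PFs with these properties was available.

The obstacle is easy to describe. If two measures on the same atoms differ by $\tau$ in total variation, their squared Wasserstein distance is of order $\tau$, whereas we need $\tau^2$. We therefore couple resampling and mutation jointly, as in \cite{jy}. A random swap reduces the problem to two parents. We join the laws of their offspring by a random curve of Brownian increments, and apply the quantile coupling of \cite{bjst} along that curve. A fraction of order one of the particles then moves by $\mathcal O(\tau)$, in place of a fraction $\tau$ moving by $\mathcal O(1)$.

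Several ingredients are classical. The swap uses Barker's probability \cite{barker}, and the curve uses the Gaussian rotation of Maurey and Pisier \cite{pisier}. The two parents are linked by a discrete coupling by change of measure \cite{atw,wang}, which is a spring as in \cite{fang} with growing strength. To obtain stability in time we average over several possible ancestors. This idea comes from particle smoothing \cite{paris,dau}, and we implement it with an extended space of the type in \cite{pmcmc}. Likelihood ratios serve only to build the coupling, and none enters the estimators.

Section~\ref{sec:model} gives the model and the algorithms. Section~\ref{sec:theory} states the results and their multilevel consequences. The main proofs are in the appendices.

\section{Model and Algorithm}\label{sec:model}

\subsection{Notations}

The state space $\X$ is either the torus $\T^d=\R^d/\mathbb Z^d$ or $\R^d$, with $d\ge1$ arbitrary. We write $|x-y|$ for the distance on $\X$ and set $\rho(x,y)=\min\{1,|x-y|\}$. For a function $\varphi$ on $\X$ with values in a separable Hilbert space, $\|\varphi\|_\rho$ is the sum of $\sup|\varphi|$ and the Lipschitz constant with respect to $\rho$. The diameter of its range is $\osc\varphi$. We put $V=1$ on $\T^d$ and $V(x)=1+|x|$ on $\R^d$.

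Given probability measures $P,Q$, let $\Pi=(P+Q)/2$. Their \emph{contrast} is the function $\sigma$ with values in $[-1,1]$ such that
\[
P=(1-\sigma)\Pi,\qquad Q=(1+\sigma)\Pi .
\]
Set $\Delta(P,Q)=\Pi(\sigma^2)$ and $\Hel^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and let $\KL$ be the relative entropy. We use the standard inequalities (see \cite[Section 2.4]{tsybakov})
\begin{equation}\label{eq:div}
\Delta\le \Hel^2\le \KL,\qquad \|P-Q\|_{\rm tv}\le\Hel,\qquad \int\min\{dP,dQ\}\ge\tfrac12e^{-\KL}.
\end{equation}

Constants $C$ may depend on $d$, the coefficients, the initial point and the constant $\Lambda$ below. They never depend on the level, the number of particles, the pool size $J$ or the time $n$. Constants $C_n$ may also depend on $n$.

\subsection{Partially Observed Diffusion}

The signal solves $dX_t=a(X_t)dt+b(X_t)dW_t$ on $\X$ from a fixed point $x_*$. It is observed at times $1,2,\dots$, and $G_n$ is the likelihood of the observation at time $n+1$. We assume throughout that, for some $\Lambda\ge1$, the following hold.
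\begin{itemize}
\item[{\bf(D)}] The coefficients $a,b$ are $\mathcal C^2$ with bounded first and second derivatives. The matrix $b(x)$ is symmetric, with eigenvalues in $[\Lambda^{-1},\Lambda]$.
\item[{\bf(A1)}] For every $n\ge0$, $G_n\ge\Lambda^{-1}$ and $\|G_n\|_\rho\le\Lambda$.
\end{itemize}
Symmetry costs nothing, since replacing $b$ by $(bb^T)^{1/2}$ changes none of the laws below. Set $\beta=2$ if $b$ is constant and $\beta=1$ otherwise.

The algorithm splits each observation interval into thirds, so we take $h_l=2^{-l}/3$. Let $M^l$ be the Euler kernel over unit time with step $h_l$. The predictors and filters are
\[
\eta_0^l=M^l(x_*,\cdot),\qquad \pi_n^l(\varphi)=\frac{\eta_n^l(G_n\varphi)}{\eta_n^l(G_n)},\qquad \eta_{n+1}^l=\pi_n^lM^l .
\]
The filter of the diffusion itself is $\pi_n^\infty$.

Fix $l\ge1$. Write $f$ for level $l$ and $c$ for level $l-1$, and put $h=h_l$, $m=2^l$ and $\delta=h^{\beta/2}$. Let $\gamma$ be the standard Gaussian measure on $\Zs=(\R^d)^m$. For $z\in\Zs$, define $F(x,z)=X_m$, where
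\[
X_0=x,\qquad X_{k+1}=X_k+ha(X_k)+\sqrt h\,b(X_k)z_k .
\]
Let $K(x,\cdot)$ be the law of $F(x,Z)$ with $Z\sim\gamma$, so that $M^f=K^3$. For $z\in\Zs^3$, let $\Phi^f(x,z)$ be the fine Euler endpoint after unit time. Let $\Phi^c(x,z)$ be the coarse endpoint, driven by $(z_{2k}+z_{2k+1})/\sqrt2$. For standard Gaussian inputs, the usual estimates \cite{kp} give $M^s(V^2)\le CV^2$ for $s\in\{f,c\}$, and
\begin{equation}\label{eq:strong}
\E\rho\big(F(x,Z),F(y,Z)\big)^2\le C\rho(x,y)^2,\qquad
\E\rho\big(\Phi^f(x,Z),\Phi^c(x,Z)\big)^2\le C\delta^2V(x)^2 .
\end{equation}

\subsection{Coupled Particle Filters}

At time $n$ we hold $N$ pairs $(X_n^i,Y_n^i)$, with $X$ coarse and $Y$ fine. The two empirical measures are $\eta_n^{N,c}$ and $\eta_n^{N,f}$. Reweighting them by $G_n$ gives $\pi_n^{N,c}$ and $\pi_n^{N,f}$. The initial pairs are independent copies of $(\Phi^c(x_*,Z),\Phi^f(x_*,Z))$.

To describe one step, write $(x_i,y_i)$ for the current pairs, and
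\[
\mu=\pi_n^{N,c}=\sum_iw_i\delta_{x_i},\qquad \nu=\pi_n^{N,f}=\sum_iw_i'\delta_{y_i},\qquad D^2=\frac1N\sum_i\rho(x_i,y_i)^2 .
\]
By (A1), all weights lie in $[\Lambda^{-2}/N,\Lambda^2/N]$, and $|w_i'-w_i|\le C(\rho(x_i,y_i)+D)/N$. Hence
\begin{equation}\label{eq:weights}
\sum_i\frac{(w_i'-w_i)^2}{w_i}\le CD^2 .
\end{equation}

Given the past, the next $N$ pairs are independent draws from a coupling of $\mu M^c$ and $\nu M^f$. For any such coupling, each of the two systems is exactly a bootstrap PF with multinomial resampling. We call the result an \emph{exact coupled PF}. Our aim is to bound
\[
\cE_n=\E\rho(X_n^1,Y_n^1)^2,\qquad
\MSE_n(\varphi)=\E\big|[\pi_n^{N,f}-\pi_n^{N,c}](\varphi)-[\pi_n^f-\pi_n^c](\varphi)\big|^2 .
\]

\subsection{Algorithm}

We need a way to express a path from $y$ as a path from $x$ with the same endpoint. The following maps are given explicitly in Appendix~\ref{app:com}.

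\begin{lem}\label{lem:com}
For $x,y\in\X$ there are a bijection $T_{x,y}$ of $\Zs$ and a positive probability density $L_{x,y}$ with respect to $\gamma$, measurable in all arguments, with these properties.
\begin{itemize}
\item[(i)] $F(y,T_{x,y}z)=F(x,z)$ for all $z$, and $T_{x,y}$ maps the law $L_{x,y}\gamma$ to $\gamma$.
\item[(ii)] $\KL(\gamma\,|\,L_{x,y}\gamma)+\KL(L_{x,y}\gamma\,|\,\gamma)\le C|x-y|^2$.
\item[(iii)] $T_{x,y}$, $T_{x,y}^{-1}$ and $L_{x,y}$ can be evaluated in $\mathcal O(m)$ operations.
\end{itemize}
\end{lem}

\subsubsection{The Two-Parent Quantile Coupling}

Let $P,Q$ be laws on a space $\Omega$ that we can sample and whose contrast $\sigma$ we can evaluate. Let $\xi:\Omega\to\X$ assign a position to each point. Algorithm~\ref{alg:two} couples $P\otimes\gamma$ and $Q\otimes\gamma$ so that the two endpoints $F(\xi(\omega),z)$ are close.

\begin{algorithm}[H]
\caption{Two-parent quantile coupling for $(P,Q,\xi)$.}\label{alg:two}
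\begin{enumerate}
\item Draw one sample from $P$ and one from $Q$, independently, and label them $\omega_1,\omega_2$ by a fair coin. With $\sigma_j=\sigma(\omega_j)$, set
\[
\tau=\frac{\sigma_1-\sigma_2}{2(1-\sigma_1\sigma_2)},\qquad T=T_{\xi(\omega_1),\xi(\omega_2)},\qquad L=L_{\xi(\omega_1),\xi(\omega_2)} .
\]
\item If $|\tau|>1/8$, draw independently $z\sim\gamma$ and $j,j'\in\{1,2\}$ with $\Pb(j=1)=\frac12-\tau$ and $\Pb(j'=1)=\frac12+\tau$. Return $(\omega_j,z)$ and $(\omega_{j'},z)$.
\item Draw $Z_1\sim\gamma$ and accept it with probability $\min\{1,L(Z_1)\}$. If it is accepted, set $I=1$ and $Z_2=TZ_1$. Otherwise keep $Z_1$, set $I=0$, and draw $Z_2\sim\gamma$ repeatedly until one is accepted, each with probability $(1-1/L(T^{-1}Z_2))^+$.
\item Repeat the first test of step 3 with fresh draws, and let $R\ge1$ be the number of trials up to the first acceptance. If $\tau=0$, set $t=0$. Otherwise set
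\[
q=\lfloor 1/(4|\tau|)\rfloor,\qquad t=\tau\big(I\min\{R,q-1\}+\I\{R\ge q\}\big).
\]
\item Draw $Z_0\sim\gamma$. For $u\in\R$, let $\vartheta(u)=\min\{2\pi|u|,\pi/2\}$, let $j(u)=1$ if $u<0$ and $j(u)=2$ otherwise, and define
\[
\Gamma(u)=\big(\omega_{j(u)},\ \cos\vartheta(u)\,Z_{j(u)}+\sin\vartheta(u)\,Z_0\big).
\]
Draw $U$ uniformly on $[-\frac12,\frac12]$. Return $\Gamma(U+t)$ and $\Gamma(U-t)$.
\end{enumerate}
\end{algorithm}

The curve $\Gamma$ plays the part of a quantile function. It is constant on $u\le-1/4$ and on $u\ge1/4$, so shifting $U$ by $t$ transfers mass $t$ from one parent to the other. When $I=1$, the endpoint moves continuously along the curve. Step 4 sends almost all of the transfer through these unbroken curves.

\subsubsection{The Torus}

On pairs $\zeta=(i,z)\in\{1,\dots,N\}\times\Zs$ define
\begin{equation}\label{eq:PQ}
P(i,dz)=w_i\gamma(dz),\qquad Q(i,dz)=w_i'L_{x_i,y_i}(z)\gamma(dz),\qquad \xi(\zeta)=F(x_i,z).
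\end{equation}
By Lemma~\ref{lem:com}, both laws can be sampled and their contrast $\sigma$ is explicit. The position $\xi$ has law $\mu K$ under $P$ and law $\nu K$ under $Q$.

Fix an integer $J\ge1$. A \emph{pool} is a tuple $\omega=(\zeta_1,\dots,\zeta_J,v)$ with $v\in\Zs$. Define a law $\bar P$ on pools as follows. Choose $k$ uniformly from $\{1,\dots,J\}$. Independently draw $\zeta_k\sim P$, the other $\zeta_j\sim\Pi=(P+Q)/2$, and $Z\sim\gamma$. Then set $v=T_{0,\xi(\zeta_k)}^{-1}Z$. Define $\bar Q$ in the same way with $\zeta_k\sim Q$.

Write $\ell_j=L_{0,\xi(\zeta_j)}(v)$. The densities of $\bar P$ and $\bar Q$ with respect to $\Pi^{\otimes J}\otimes\gamma$ are
\begin{equation}\label{eq:pool}
\frac1J\sum_j(1-\sigma(\zeta_j))\ell_j\qquad\text{and}\qquad\frac1J\sum_j(1+\sigma(\zeta_j))\ell_j .
\end{equation}
Their contrast is therefore the average $\bar\sigma=\sum_j\sigma(\zeta_j)\ell_j/\sum_j\ell_j$, in which the discrepancies of different parents can cancel. The position of a pool is $\bar\xi(\omega)=F(0,v)$, which equals $F(\xi(\zeta_k),Z)$.

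\begin{algorithm}[H]
\caption{One draw $(X,Y)$ from a coupling of $\mu M^c$ and $\nu M^f$ on $\T^d$.}\label{alg:torus}
\begin{enumerate}
\item Apply Algorithm~\ref{alg:two} to $(\bar P,\bar Q,\bar\xi)$, obtaining $(\omega,z^3)$ and $(\omega',z')$.
\item In the pool $\omega=(\zeta_1,\dots,\zeta_J,v)$, draw $k$ with probability proportional to $(1-\sigma(\zeta_k))\ell_k$. Set $(i,z^1)=\zeta_k$ and $z^2=T_{0,\xi(\zeta_k)}v$.
\item Return $X=\Phi^c(x_i,(z^1,z^2,z^3))$ and $Y=F(\bar\xi(\omega'),z')$.
\end{enumerate}
\end{algorithm}

\subsubsection{The Whole Space}

On $\R^d$ we must avoid pairing distant parents, so we pass the excess weight through overlapping cubes. A \emph{cell} is a cube $A=k+[0,1)^d$ and a \emph{block} is a cube $B=k+[0,2)^d$, with $k\in\mathbb Z^d$. Each cell lies in $2^d$ blocks. Put
\[
w_A=\sum_{i:x_i\in A}w_i,\qquad w_A'=\sum_{i:x_i\in A}w_i',
\]
and call $A$ occupied if $w_A>0$.

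An \emph{allocation} is a family $t_{AB}\ge0$, indexed by occupied cells $A$ and blocks $B\supset A$, such that $\sum_Bt_{AB}=w_A'$. Its cost is
\[
\mathcal J(t)=\sum_{A,B}\frac{r_{AB}^2}{w_A}+\sum_B\Big|\sum_{A\subset B}r_{AB}\Big|,\qquad r_{AB}=t_{AB}-2^{-d}w_A .
\]
Once per observation, we minimize this convex function to within $h^2$. For $x_i\in A\subset B$ we then set
\begin{equation}\label{eq:PQblock}
P(i,B)=2^{-d}w_i,\qquad Q(i,B)=w_i'\,t_{AB}/w_A' .
\end{equation}

\begin{algorithm}[H]
\caption{One draw $(X,Y)$ from a coupling of $\mu M^c$ and $\nu M^f$ on $\R^d$.}\label{alg:rd}
\begin{enumerate}
\item Draw $(B,B')$ from a maximal coupling of the block marginals of \eqref{eq:PQblock}.
\item If $B=B'$, apply Algorithm~\ref{alg:two} to $P(\cdot|B)$, $Q(\cdot|B)$ and $\xi(i)=x_i$, obtaining $(i,z)$ and $(i',z')$. Otherwise draw these independently from $P(\cdot|B)\otimes\gamma$ and $Q(\cdot|B')\otimes\gamma$.
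\item Draw $z^2,z^3\sim\gamma$. Return $X=\Phi^c(x_i,(z,z^2,z^3))$ and $Y=\Phi^f(y_{i'},(z',z^2,z^3))$.
\end{enumerate}
\end{algorithm}

\section{Theoretical Results}\label{sec:theory}

\subsection{Finite-Sample Bounds}

Cost is the expected number of arithmetic operations, function evaluations, and uniform or Gaussian draws. The first result says that Algorithm~\ref{alg:two} turns a small contrast into a small displacement. It is proved in Appendix~\ref{app:two}.

\begin{prop}\label{prop:two}
Suppose that the range of $\xi$ has diameter at most $2\sqrt d$. Then the outputs $(\omega,z)$ and $(\omega',z')$ of Algorithm~\ref{alg:two} have laws $P\otimes\gamma$ and $Q\otimes\gamma$, and
\[
\E\rho\big(F(\xi(\omega),z),F(\xi(\omega'),z')\big)^2\le C\,\Delta(P,Q).
\]
Steps 2--5 have cost at most $C/h$.
\end{prop}

The main result follows. Its proof is in Appendix~\ref{app:torus}.

\begin{theorem}\label{thm:torus}
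Assume (D) and (A1), with $\X=\T^d$. Algorithm~\ref{alg:torus} defines an exact coupled PF with cost at most $CJN/h_l$ per observation. There are integers $J_*$ and $N_*$, independent of $l$ and $n$, such that for all $J\ge J_*$, $N\ge N_*$, $l\ge1$ and bounded Lipschitz $\varphi$,
\[
\sup_{n\ge0}\cE_n\le Ch_l^\beta,\qquad \sup_{n\ge0}\MSE_n(\varphi)\le C\|\varphi\|_\rho^2\,\frac{h_l^\beta}{N}.
\]
For arbitrary $J\ge1$ and $N\ge1$, the same bounds hold at each time $n$ with $C_n$ in place of $C$.
\end{theorem}

No relation between $N$ and $h_l$ is required, and the drift need not be contractive. The next result removes compactness. It is proved in Appendix~\ref{app:rd}.

\begin{theorem}\label{thm:rd}
Assume (D) and (A1), with $\X=\R^d$. Algorithm~\ref{alg:rd} defines an exact coupled PF with cost at most $C_nN/h_l$ up to time $n$. Let $\varkappa_N=(\log 2N)^{d/2}/N$. For all $n\ge0$, $N\ge1$, $l\ge1$ and bounded Lipschitz $\varphi$,
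\[
\MSE_n(\varphi)\le C_n\|\varphi\|_\rho^2\,\frac{h_l^\beta}{N}\Big(1+\frac{\varkappa_N}{h_l^\beta}\Big)^{1-2^{-n}} .
\]
In particular, the forward rate holds whenever $\varkappa_N\le h_l^\beta$, and
\[
\limsup_{N\to\infty}N\MSE_n(\varphi)\le C_n\|\varphi\|_\rho^2\,h_l^\beta .
\]
\end{theorem}

Both theorems also apply to the predictors, because the particles at time $n$ do not depend on $G_n$, which may therefore be replaced by $1$.

\subsection{Multilevel Considerations}

Run a bootstrap PF with $N_0$ particles at level $0$. Independently, run a coupled PF with $N_l$ pairs at each level $l=1,\dots,L$. Let $\widehat\pi_n(\varphi)$ be the level-$0$ estimate plus the $L$ estimated differences. We use the usual weak error condition:
\begin{itemize}
\item[{\bf(A2)}] $|\pi_n^l(\varphi)-\pi_n^\infty(\varphi)|\le Ch_l$ for all $l$ and $n$, with $C_n$ in place of $C$ on $\R^d$.
\end{itemize}
It holds automatically if $b$ is constant, and on $\T^d$ if $a,b\in\mathcal C^\infty$; see Remark~\ref{rem:weak}.

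\begin{cor}\label{cor:ml}
Assume (D), (A1) and (A2), and let $\|\varphi\|_\rho\le1$ and $0<\epsilon<1/10$. One can choose $L$ and $N_0,\dots,N_L$ so that the following hold.
\begin{itemize}
\item[(i)] On $\T^d$, $\sup_n\E|\widehat\pi_n(\varphi)-\pi_n^\infty(\varphi)|^2\le C\epsilon^2$. The cost per observation is at most $C\epsilon^{-2}$ if $\beta=2$, and $C\epsilon^{-2}|\log\epsilon|^2$ if $\beta=1$.
\item[(ii)] On $\R^d$, for a given $n$, the mean square error is at most $C_n\epsilon^2$. The cost is at most $C_n\epsilon^{-2}$ if $\beta=2$, and $C_n\epsilon^{-2}|\log\epsilon|^{\max\{2,d/4\}}$ if $\beta=1$.
\end{itemize}
\end{cor}

\begin{proof}
Choose $L$ with $\epsilon/2<h_L\le\epsilon$. The cost is of order $\sum_lN_l/h_l$. By Proposition~\ref{prop:err}, level $0$ has mean square error $\mathcal O(1/N_0)$ and level $l$ has bias $\mathcal O(1/N_l)$. All particle numbers below are rounded up.

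(i) Take $J=J_*$. If $\beta=2$, take $N_l=N_*+\epsilon^{-2}h_l^{3/2}$. The $L_2$ errors of the levels add up to at most $C\epsilon\sum_lh_l^{1/4}$. If $\beta=1$, take $N_l=N_*+\epsilon^{-2}Lh_l$. The variances add up to at most $C\epsilon^2$ and the biases to at most $C\epsilon$.

(ii) If $\beta=2$, let $\theta=2^{-n}$ and $N_l=\epsilon^{-2}h_l^{1+\theta/4}$. Then $N_l\ge h_l^{-1+\theta/4}/4$, so $\varkappa_{N_l}\le C_nh_l^{1-\theta/2}$. Theorem~\ref{thm:rd} bounds the mean square error at level $l$ by $C_nh_l^{1+\theta/2}/N_l\le C_n\epsilon^2h_l^{\theta/4}$, and the $L_2$ errors add up to $C_n\epsilon$.

If $\beta=1$, take $N_l=\epsilon^{-2}Lh_l+\epsilon^{-3/2}L^{d/4}h_l^{1/2}$. The variance at level $l$ is at most $C_n(h_l/N_l+L^{d/2}/N_l^2)$. These variances add up to $C_n\epsilon^2$ and the biases to $C_n\epsilon$.
\end{proof}

The costs in (i) are those of the forward problem \cite{giles}. For comparison, the bounds of \cite{mlpf} at a fixed time are $\epsilon^{-2}|\log\epsilon|^2$ for $\beta=2$ and $\epsilon^{-5/2}$ for $\beta=1$.

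These results concern rates. We do not track the dependence of the constants on $d$, and we have not tested the algorithms numerically. For non-constant $b$, the value of $J_*$ given by the proof is very large. We do not prove uniformity in time on $\R^d$.

\appendix

\section{Change of Measure}\label{app:com}

\begin{proof}[Proof of Lemma~\ref{lem:com}]
On the torus, lift $x$ and $y$ measurably to points of $\R^d$ at distance $|x-y|$. Let $(X_k)$ be the Euler path from $x$ driven by $z$. We define $z'=T_{x,y}z$ recursively, together with the Euler path $(Y_k)$ from $y$ driven by $z'$. Put $e_k=Y_k-X_k$ and $r_k=m-k$. For $k\le m-2$, set
\[
z_k'=z_k+u_k,\qquad u_k=-\frac{\Lambda e_k}{r_k\sqrt h}.
\]
Let $z_{m-1}'$ be the unique vector for which $Y_m=X_m$.

Each $z_k'$ is an invertible affine function of $z_k$, with coefficients that depend on $z_0,\dots,z_{k-1}$. Hence $T_{x,y}$ is a bijection that can be inverted step by step, and its Jacobian is block triangular. Parts (i) and (iii) follow, with
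\[
L_{x,y}(z)=\exp\Big(\frac{|z|^2-|z'|^2}{2}\Big)\frac{\det b(X_{m-1})}{\det b(Y_{m-1})}.
\]

For (ii), note that for $k\le m-2$,
\[
e_{k+1}=e_k-\frac{\Lambda}{r_k}b(Y_k)e_k+h\big(a(Y_k)-a(X_k)\big)+\sqrt h\big(b(Y_k)-b(X_k)\big)z_k .
\]
The same identity holds with $b(X_k)$ in the second term and $z_k'$ in the last. Use the first form under $\gamma$. Use the second under $L_{x,y}\gamma$, where $z'$ is standard Gaussian. Since $\Lambda\langle b\,e,e\rangle\ge|e|^2$, under either law
\[
\E|e_{k+1}|^2\le\Big(1-\frac2{r_k}+\frac C{r_k^2}+Ch\Big)\E|e_k|^2 .
\]
We have $\sum_{j<k}1/r_j\ge\log\frac{m+1}{r_k+1}$, $\sum_jr_j^{-2}\le2$ and $mh=1/3$. Therefore
\begin{equation}\label{eq:gap}
\E|e_k|^2\le C(r_k/m)^2|x-y|^2,\qquad 0\le k\le m-1 .
\end{equation}

Now apply the chain rule for relative entropy, in either direction. Step $k\le m-2$ contributes $\frac12\E|u_k|^2$. At the last step, the two conditional laws of $X_m$ are $\mathcal N(\chi+ha(\chi),hb(\chi)^2)$ with $\chi=X_{m-1}$ and $\chi=Y_{m-1}$. By (D), this step contributes at most $C\E|e_{m-1}|^2/h$. By \eqref{eq:gap}, each of the $m$ contributions is at most $C|x-y|^2/(hm^2)=3C|x-y|^2/m$.
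\end{proof}

\section{Proofs for the Quantile Coupling}\label{app:two}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
The pair $(\omega_1,\omega_2)$ has density
\[
\tfrac12(1-\sigma_1)(1+\sigma_2)+\tfrac12(1+\sigma_1)(1-\sigma_2)=1-\sigma_1\sigma_2
\]
with respect to $\Pi\otimes\Pi$. The two summands are the fractions $\frac12-\tau$ and $\frac12+\tau$ of the total.

By Lemma~\ref{lem:curve} below, the first output selects $\omega_1$ with probability $\frac12-\tau$ and $\omega_2$ otherwise, and its noise is an independent draw from $\gamma$. Each of the two cases contributes $\frac12P\otimes\gamma$ to its law. In the same way, the second output has law $Q\otimes\gamma$.

The lemma bounds the mean square distance by $C\E\tau^2$. For $\sigma_1,\sigma_2\in[-1,1]$ we have
\[
(\sigma_1-\sigma_2)^2\le2(1-\sigma_1\sigma_2)(\sigma_1^2+\sigma_2^2).
\]
This is clear if $\sigma_1\sigma_2\le0$, and otherwise follows from $\sigma_1^2+\sigma_2^2\le2$. Thus
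\[
\E\tau^2=\iint\frac{(\sigma_1-\sigma_2)^2}{4(1-\sigma_1\sigma_2)}\,d\Pi\,d\Pi\le\Pi(\sigma^2).\qedhere
\]
\end{proof}

\begin{lem}\label{lem:curve}
Condition on $(\omega_1,\omega_2)$, and suppose $|\xi(\omega_1)-\xi(\omega_2)|\le2\sqrt d$. The two outputs of Algorithm~\ref{alg:two} have laws
\[
\big[(\tfrac12-\tau)\delta_{\omega_1}+(\tfrac12+\tau)\delta_{\omega_2}\big]\otimes\gamma
\quad\text{and}\quad
\big[(\tfrac12+\tau)\delta_{\omega_1}+(\tfrac12-\tau)\delta_{\omega_2}\big]\otimes\gamma .
\]
The mean square $\rho$-distance between their endpoints is at most $C\tau^2$, and the cost is at most $C/h$.
\end{lem}

\begin{proof}
If $|\tau|>1/8$, the claims are immediate because $\rho\le1$. Assume $0<|\tau|\le1/8$; the case $\tau=0$ is the same with $t=0$.

\emph{The bridge.} Let $\alpha=\gamma(\min\{1,L\})$. By \eqref{eq:div} and Lemma~\ref{lem:com}, $\alpha\ge1/C$. Step 3 is the usual rejection sampler for a maximal coupling \cite{thorisson}. The variable $T^{-1}Z_2$ has law $\min\{1,L\}\gamma+(L-1)^+\gamma=L\gamma$. Hence $Z_1$ and $Z_2$ both have law $\gamma$. Moreover $\Pb(I=1)=\alpha$, and on this event
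\[
F(\xi(\omega_1),Z_1)=F(\xi(\omega_2),Z_2).
\]
Step 3 uses at most two draws on average, and step 4 uses $1/\alpha$. This gives the cost.

\emph{The marginals.} The variable $R$ is geometric with parameter $\alpha$ and independent of $(I,Z_0,Z_1,Z_2)$. Therefore
\[
\E t=\tau\Big(\alpha\,\frac{1-(1-\alpha)^{q-1}}{\alpha}+(1-\alpha)^{q-1}\Big)=\tau,\qquad |t|\le|\tau|\min\{R,q\}\le\tfrac14 .
\]
We have $\Gamma(u)=(\omega_1,Z_0)$ for $u\le-\frac14$, and $\Gamma(u)=(\omega_2,Z_0)$ for $u\ge\frac14$. So, for bounded measurable $\psi$,
\[
\int_{-1/2}^{1/2}\psi(\Gamma(u\pm t))\,du=\int_{-1/2}^{1/2}\psi(\Gamma(u))\,du\pm t\big(\psi(\omega_2,Z_0)-\psi(\omega_1,Z_0)\big).
\]
For each fixed $u$, the noise in $\Gamma(u)$ has law $\gamma$. Also, $t$ is independent of $Z_0$. Taking expectations gives the two stated laws.

\emph{The distance.} Let $\Xi(u)\in\X$ be the endpoint of $\Gamma(u)$. It is continuous and piecewise $\mathcal C^1$ away from $0$, and it is continuous at $0$ if $I=1$.

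Fix $u$ with $0<|u|<1/4$. The noise $z=\cos\vartheta\,Z_j+\sin\vartheta\,Z_0$ and its $\vartheta$-derivative $\dot z=-\sin\vartheta\,Z_j+\cos\vartheta\,Z_0$ are independent standard Gaussians. The $\vartheta$-derivative of the Euler path satisfies $\dot X_0=0$ and
\[
\dot X_{k+1}=\dot X_k+h\,\nabla a(X_k)\dot X_k+\sqrt h\,\big(\nabla b(X_k)\dot X_k\big)z_k+\sqrt h\,b(X_k)\dot z_k .
\]
Hence $\E|\dot X_{k+1}|^2\le(1+Ch)\E|\dot X_k|^2+Ch$. It follows that $\E\int_\R|\Xi'|^2\le C$.

Let $\mathcal B=\{I=0,\ |U|\le|t|\}$. On $\{I=0\}$ we have $t=\tau\I\{R\ge q\}$. Since $q\ge1/(8|\tau|)$, Markov's inequality gives
\[
\Pb(\mathcal B)\le2|\tau|\,\Pb(R\ge q)\le16\tau^2/\alpha .
\]
Outside $\mathcal B$, the path $\Xi$ is continuous between $U-t$ and $U+t$, so
\[
\rho\big(\Xi(U+t),\Xi(U-t)\big)^2\le2|t|\int_{U-|t|}^{U+|t|}|\Xi'|^2 .
\]
The average of the right side over $U$ is at most $4t^2\int_\R|\Xi'|^2\le4\tau^2R^2\int_\R|\Xi'|^2$. Finally, $R$ is independent of $\Xi$ and $\E R^2\le2/\alpha^2$. The mean square distance is therefore at most $C\tau^2$.
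\end{proof}

\section{Proofs for the Time-Uniform Bound}\label{app:torus}

The proof combines two estimates. The distance between new particles is controlled by a smoothed difference of the two filters, plus a small multiple of the old distance. The smoothed difference is controlled by $\delta$, plus $N^{-1/2}$ times the earlier distances.

\begin{proof}[Proof of Theorem~\ref{thm:torus}]
Exactness is part of Lemma~\ref{lem:step}. After building alias tables for $w$ and $w'$ in $\mathcal O(N)$ operations, a pool and its contrast cost $\mathcal O(J/h)$. Proposition~\ref{prop:two} then gives the stated cost.

By \eqref{eq:strong}, $\cE_0\le C\delta^2$. By exchangeability, $\E D^2=\cE_n$ at time $n$. Lemma~\ref{lem:step} gives $\cE_{n+1}\le C(\delta^2+\cE_n)$, so $\cE_n\le C_n\delta^2$ for all $J$ and $N$.

For the uniform bound, let $\mathsf k(x)\in L_2(\T^d)$ be the density of $K(x,\cdot)$. By Lemma~\ref{lem:dens}, $\|\mathsf k\|_\rho\le C$. Lemma~\ref{lem:semi} and Proposition~\ref{prop:err}, applied to this Hilbert-valued function, give
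\[
\E\big\|[\pi_n^{N,f}-\pi_n^{N,c}](\mathsf k)\big\|_{L_2}^2\le C\delta^2+\frac CN\max_{p\le n}\cE_p .
\]
Inserting this in Lemma~\ref{lem:step}, we find a constant $C'$ such that
\[
\cE_{n+1}\le C'\delta^2+C'\Big(\frac1N+\theta_J\Big)\max_{p\le n}\cE_p .
\]
Choose $N_*$ and $J_*$ so that $C'(1/N+\theta_J)\le1/2$ whenever $N\ge N_*$ and $J\ge J_*$. Induction gives $\sup_n\cE_n\le\max\{\cE_0,2C'\delta^2\}$. In both cases, the bound on $\MSE_n$ follows from Proposition~\ref{prop:err}.
\end{proof}

\subsection{Technical Results}

\begin{lem}\label{lem:dens}
On $\T^d$, the kernels $K$, $M^f$ and $M^c$ have densities with values in $[1/C,C]$. Moreover $\|\mathsf k\|_\rho\le C$, and $\|M^s\psi\|_\rho\le C\sup|\psi|$ for $s\in\{f,c\}$.
\end{lem}

\begin{proof}
We use \cite[Theorem 2.1]{lm}. It states that, for bounded drift and uniformly elliptic H\"older $bb^T$, the Euler density on $\R^d$ at a grid time $t\le1$ lies between $C^{-1}t^{-d/2}e^{-C|x-y|^2/t}$ and $Ct^{-d/2}e^{-|x-y|^2/(Ct)}$, uniformly in the step. Summing over $\mathbb Z^d$ gives the first claim.

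The laws $K(x,\cdot)$ and $K(y,\cdot)$ are the images of $\gamma$ and $L_{x,y}\gamma$ under the same map $F(x,\cdot)$. By Lemma~\ref{lem:com} and \eqref{eq:div}, their Hellinger distance is at most $C\rho(x,y)$. With the upper bound on the density, this gives $\|\mathsf k(x)-\mathsf k(y)\|_{L_2}\le C\rho(x,y)$. It also shows that $M^f=K^3$ is Lipschitz in total variation. The same argument at level $l-1$ applies to $M^c$.
\end{proof}

\begin{lem}\label{lem:step}
There is a sequence $\theta_J\to0$, independent of $l$, $N$ and the particles, such that the output of Algorithm~\ref{alg:torus} satisfies $X\sim\mu M^c$, $Y\sim\nu M^f$ and
\[
\E\rho(X,Y)^2\le C\delta^2+C\min\big\{D^2,\ \|[\nu-\mu](\mathsf k)\|_{L_2}^2+\theta_JD^2\big\}.
\]
\end{lem}

\begin{proof}
\emph{The marginals.} Under $\bar Q$, the position $\bar\xi$ has law $\nu K^2$. Proposition~\ref{prop:two} gives $Y\sim\nu K^3=\nu M^f$.

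By \eqref{eq:pool}, step 2 of Algorithm~\ref{alg:torus} draws $k$ from its conditional law given the pool, in the construction of $\bar P$. Hence $(i,z^1,z^2,z^3)$ has law $w\otimes\gamma^{\otimes3}$, and $X\sim\mu M^c$. Moreover $\Phi^f(x_i,(z^1,z^2,z^3))=F(\bar\xi(\omega),z^3)$. By \eqref{eq:strong} and Proposition~\ref{prop:two},
\[
\E\rho(X,Y)^2\le C\delta^2+C\Delta(\bar P,\bar Q).
\]

\emph{The contrast before pooling.} For the laws \eqref{eq:PQ}, Lemma~\ref{lem:com}, \eqref{eq:div} and \eqref{eq:weights} give
\[
\Pi(\sigma^2)\le\Hel^2(P,Q)\le2\sum_iw_i'\,\Hel^2(\gamma,L_{x_i,y_i}\gamma)+2\sum_i\big(\sqrt{w_i'}-\sqrt{w_i}\big)^2\le CD^2 .
\]
Let $g(x)$ and $g_2(x)$ be the conditional mean and variance of $\sigma$ under $\Pi$, given $\xi=x$. Let $p=\mu(\mathsf k)$ and $p'=\nu(\mathsf k)$ be the densities of $\xi$ under $P$ and $Q$. Then $g=(p'-p)/(p'+p)$, and Lemma~\ref{lem:dens} gives
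\[
\Pi(g(\xi)^2)=\int\frac{(p'-p)^2}{2(p'+p)}\le C\|p'-p\|_{L_2}^2 .
\]
Also $\Pi(g(\xi)^2)+\Pi(g_2(\xi))=\Pi(\sigma^2)\le CD^2$.

\emph{The effect of pooling.} Write $\xi_j=\xi(\zeta_j)$ and $\varpi_j=\ell_j/\sum_i\ell_i$. The law $\bar\Pi=(\bar P+\bar Q)/2$ has density $J^{-1}\sum_j\ell_j$ with respect to $\Pi^{\otimes J}\otimes\gamma$. This density depends only on $(\xi_1,\dots,\xi_J,v)$. Given these variables, the $\sigma(\zeta_j)$ are therefore independent, with means $g(\xi_j)$ and variances $g_2(\xi_j)$. By Jensen's inequality and then symmetry,
\begin{align*}
\bar\Pi(\bar\sigma^2)&\le\bar\Pi\Big(\sum_j\varpi_j\big[g(\xi_j)^2+\varpi_jg_2(\xi_j)\big]\Big)\\
&=\int\ell_1\big[g(\xi_1)^2+\varpi_1g_2(\xi_1)\big]\,d\Pi^{\otimes J}d\gamma
\ \le\ \Pi(g(\xi)^2)+\theta_J\,\Pi(g_2(\xi)).
\end{align*}
Here $\theta_J\le1$ is the supremum of $\gamma(\ell_1\varpi_1)$ over all levels and all $\xi_1,\dots,\xi_J\in\T^d$. This proves the stated inequality.

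\emph{The limit of $\theta_J$.} By Lemma~\ref{lem:com}(ii), $\gamma(\ell_j\log^+\ell_j)\le C$ and $\gamma(\log^+(1/\ell_j))\le C$. By the inequality of arithmetic and geometric means, $\sum_j\ell_j\ge Je^{-W}$, where $W=J^{-1}\sum_j\log^+(1/\ell_j)$. Markov's inequality then gives $\gamma(\sum_j\ell_j<\sqrt J)\le C/\log J$.

For $A>1$, split the integral according to whether $\ell_1>A$ and whether $\sum_j\ell_j<\sqrt J$. This gives
\[
\theta_J\le\frac C{\log A}+\frac{CA}{\log J}+\frac{A^2}{\sqrt J}.
\]
Taking $A=\sqrt{\log J}$ shows that $\theta_J\to0$.
\end{proof}

\begin{rem}
If $b$ is constant, \eqref{eq:gap} holds pathwise. Then $\ell_j$ and $1/\ell_j$ have bounded moments of every order, and $1/\sum_j\ell_j\le J^{-2}\sum_j1/\ell_j$ gives $\theta_J\le C/J$.
\end{rem}

The next two results hold on both state spaces, with $C_n$ in place of $C$ on $\R^d$. They use the standard Feynman--Kac decomposition \cite{fk}. Fix $n$ and a Hilbert-valued $\varphi$ with $\|\varphi\|_\rho\le1$. For $s\in\{f,c\}$, set $H_n^s=G_n/G_n(0)$ and $u_n^s=\varphi$. Going backwards in $p$, define
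\[
H_p^s=\frac{G_pM^sH_{p+1}^s}{(G_pM^sH_{p+1}^s)(0)},\qquad
\mathcal R_p^s\psi=\frac{M^s(H_{p+1}^s\psi)}{M^sH_{p+1}^s},\qquad u_p^s=\mathcal R_p^su_{p+1}^s .
\]
The last two definitions make sense down to $p=-1$, and $\pi_n^s(\varphi)=u_{-1}^s(x_*)$. Put $g_p^s=u_p^s-u_p^s(0)$.

\begin{lem}\label{lem:semi}
There is a $\lambda\in(0,1)$ such that, for $0\le p\le n$ and $j=n-p+1$,
\begin{align*}
1/C\le H_p^s&\le C, & |H_p^f(y)-H_p^c(x)|&\le Cj\,\big(\rho(x,y)+\delta V(x)\big),\\
|g_p^s|&\le C\lambda^j, & |g_p^f(y)-g_p^c(x)|&\le Cj^2\lambda^j\big(\rho(x,y)+\delta V(x)\big).
\end{align*}
Moreover $|[\pi_n^f-\pi_n^c](\varphi)|\le C\delta$.
\end{lem}

\begin{proof}
First let $\X=\T^d$. By \eqref{eq:strong},
\begin{equation}\label{eq:weak}
\sup|(M^f-M^c)\psi|\le C\delta\|\psi\|_\rho .
\end{equation}
Lemma~\ref{lem:dens} and (A1) give $1/C\le H_p^s\le C$ and $\|H_p^s\|_\rho\le C$.

The ratio $M^fH_{p+1}^f/M^fH_{p+1}^c$ lies between the extremes of $H_{p+1}^f/H_{p+1}^c$. By \eqref{eq:weak}, $|\log(M^fH_{p+1}^c/M^cH_{p+1}^c)|\le C\delta$. So $\osc\log(H_p^f/H_p^c)$ grows by at most $C\delta$ at each backward step. Both functions equal $1$ at the origin, whence
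\[
\sup|H_p^f-H_p^c|\le Cj\delta .
\]

The Markov kernels $\mathcal R_p^s$ have densities bounded below by $1/C$. They therefore contract $\osc$ by a fixed factor $\lambda<1$, and $\osc u_p^s\le C\lambda^j$. Since $u_p^s-\mathcal R_p^sg_{p+1}^s$ is constant, Lemma~\ref{lem:dens} gives $\|g_p^s\|_\rho\le C\lambda^j$. Now write
\[
u_p^f-u_p^c=\mathcal R_p^f(u_{p+1}^f-u_{p+1}^c)+(\mathcal R_p^f-\mathcal R_p^c)g_{p+1}^c .
\]
By \eqref{eq:weak} and the bounds above, the last term is at most $Cj\lambda^j\delta$ in supremum norm. Induction gives, down to $p=-1$,
\[
\osc(u_p^f-u_p^c)\le Cj^2\lambda^j\delta,\qquad \sup|u_p^f-u_p^c|\le C\delta .
\]
All the claims follow.

Now let $\X=\R^d$. Call a pair of functions $(\psi^f,\psi^c)$, both bounded by $C_n$, close if
\[
|\psi^f(y)-\psi^c(x)|\le C_n\big(\rho(x,y)+\delta V(x)\big).
\]
Closeness is preserved by sums, products, evaluation at a fixed point, and division by close pairs that are bounded below. By \eqref{eq:strong} and $M^cV\le CV$, it is also preserved by $(\psi^f,\psi^c)\mapsto(M^f\psi^f,M^c\psi^c)$. The pairs in the lemma arise from $(G_p,G_p)$ and $(\varphi,\varphi)$ by $\mathcal O(n)$ such operations, and (A1) bounds all denominators below.
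\end{proof}

\begin{rem}\label{rem:weak}
For fixed $n$, $\pi_n^l(\varphi)\to\pi_n^\infty(\varphi)$ as $l\to\infty$. If $b$ is constant, then $\delta=h_l$, and summing the last bound of Lemma~\ref{lem:semi} over levels gives (A2). On $\T^d$, the proof uses $\delta$ only through \eqref{eq:weak}. For smooth elliptic coefficients and real-valued $\psi$, the weak error of the Euler scheme is at most $Ch\sup|\psi|$ \cite{bt}. Then \eqref{eq:weak} holds with $h$ in place of $\delta$, and (A2) follows in the same way.
\end{rem}

\begin{prop}\label{prop:err}
For any exact coupled PF and any Hilbert-valued $\varphi$ with $\|\varphi\|_\rho\le1$,
\[
\MSE_n(\varphi)\le\frac CN\Big(\delta^2+\max_{p\le n}\cE_p\Big).
\]
For $s\in\{f,c\}$, the estimate $\pi_n^{N,s}(\varphi)$ of $\pi_n^s(\varphi)$ has bias and mean square error at most $C/N$.
\end{prop}

\begin{proof}
Let $\E_p$ denote expectation given the particles before time $p$. Under $\E_p$, the pairs at time $p$ are i.i.d. Their marginals are $\bar\eta_p^s=\pi_{p-1}^{N,s}M^s$, with $\bar\eta_0^s=\eta_0^s$.

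Put $\Psi_p^s(\eta)=\eta(H_p^su_p^s)/\eta(H_p^s)$. The definitions give
\[
\Psi_n^s(\eta_n^{N,s})=\pi_n^{N,s}(\varphi),\qquad \Psi_p^s(\bar\eta_p^s)=\Psi_{p-1}^s(\eta_{p-1}^{N,s}),\qquad \Psi_0^s(\bar\eta_0^s)=\pi_n^s(\varphi).
\]
Telescoping, we obtain
\begin{equation}\label{eq:tele}
[\pi_n^{N,s}-\pi_n^s](\varphi)=\sum_{p=0}^n\frac{S_p^s}{O_p^s},\qquad S_p^s=\eta_p^{N,s}(\psi_p^s),\qquad O_p^s=\eta_p^{N,s}(H_p^s),
\end{equation}
where
\[
\psi_p^s=H_p^s\Big(g_p^s-\frac{\bar\eta_p^s(H_p^sg_p^s)}{\bar\eta_p^s(H_p^s)}\Big).
\]
With $j=n-p+1$, we have $\bar\eta_p^s(\psi_p^s)=0$, $|\psi_p^s|\le C\lambda^j$ and $O_p^s\ge1/C$. So the $p$th term has $L_2$ norm at most $C\lambda^j/\sqrt N$. Its conditional mean is $\E_p[S_p^s(1/O_p^s-1/\E_pO_p^s)]$, which is at most $C\lambda^j/N$ in norm. This proves the second claim.

For the first claim, fix $p$ and let $d_i=\rho(X_p^i,Y_p^i)+\delta V(X_p^i)$. The bounds on the weights and on $M^c(V^2)$ give $\E V(X_p^i)^2\le C$. Hence $\E d_i^2\le C(\cE_p+\delta^2)$. Lemma~\ref{lem:semi} gives
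\[
|\psi_p^f(Y_p^i)-\psi_p^c(X_p^i)|\le Cj^2\lambda^j(d_i+\E_pd_1),\qquad |O_p^f-O_p^c|^2\le\frac{Cj^2}N\sum_id_i^2 .
\]
The difference $S_p^f-S_p^c$ is an average of conditionally i.i.d.\ centred variables. Therefore
\[
\E|S_p^f-S_p^c|^2\le Cj^4\lambda^{2j}\,\E d_1^2/N .
\]
Given the past and the $i$th pair, the other $N-1$ terms of $S_p^c$ are still independent and centred. The conditional second moment of $S_p^c$ is thus at most $C\lambda^{2j}/N$, and
\[
\E\big[|S_p^c|^2|O_p^f-O_p^c|^2\big]\le Cj^2\lambda^{2j}\,\E d_1^2/N .
\]
Finally,
\[
\Big|\frac{S_p^f}{O_p^f}-\frac{S_p^c}{O_p^c}\Big|\le C|S_p^f-S_p^c|+C|S_p^c|\,|O_p^f-O_p^c| .
\]
Apply Minkowski's inequality to \eqref{eq:tele} and use $\sum_jj^2\lambda^j<\infty$.
\end{proof}

\section{Proofs for the Whole Space}\label{app:rd}

Fix $n$ and write $\pi_A=\pi_n^c(A)>0$. Call a cell \emph{good} if $\pi_A/2\le w_A\le2\pi_A$, and \emph{bad} otherwise. Let
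\[
\mathsf b=\sum_{A\text{ bad}}(w_A+\pi_A).
\]
We will use the tail bound
\begin{equation}\label{eq:tail}
(M^c)^{n+1}\big(x_*,\{|x|>r\}\big)\le C_ne^{-r^2/C_n}.
\end{equation}
To see it, note that by Gronwall's lemma the Euler path is bounded by $C_n$ times one plus the maximum of its martingale part. That martingale has Gaussian tails, because $b$ is bounded.

By (A1), the density of $\pi_n^c$ with respect to $(M^c)^{n+1}(x_*,\cdot)$ lies in $[1/C_n,C_n]$. Likewise, for $p\le n$, the law of $X_p^i$ is at most $C_n(M^c)^{p+1}(x_*,\cdot)$.

\begin{proof}[Proof of Theorem~\ref{thm:rd}]
The $i$-marginals of \eqref{eq:PQblock} are $w$ and $w'$. By Proposition~\ref{prop:two}, $(i,z)\sim w\otimes\gamma$ and $(i',z')\sim w'\otimes\gamma$. So the coupled PF is exact.

The ellipsoid method finds the allocation in time polynomial in $\log(N/h)$ and the number of occupied cells. By \eqref{eq:tail} and a union bound, every moment of that number is at most polylogarithmic in $2N$. The remaining work is $\mathcal O(N/h)$ per observation. This gives the cost.

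For nonzero Euclidean vectors $u,v$ we have $|u||v|\,\big|u/|u|-v/|v|\big|^2\le|u-v|^2$. Apply this to $\sqrt{P(\cdot,B)}$ and $\sqrt{Q(\cdot,B)}$ and sum over $B$:
\[
\sum_B\min\{P(B),Q(B)\}\,\Hel^2\big(P(\cdot|B),Q(\cdot|B)\big)\le\Hel^2(P,Q)\le\sum_{i,B}\frac{(Q(i,B)-P(i,B))^2}{P(i,B)} .
\]
Put $\sigma_A=w_A'-w_A$. By Cauchy--Schwarz and \eqref{eq:weights},
\begin{equation}\label{eq:excess}
\sum_{A\text{ occupied}}\sigma_A^2/w_A\le CD^2 .
\end{equation}
For $x_i\in A\subset B$,
\[
Q(i,B)-P(i,B)=\frac{w_i'}{w_A'}\big(r_{AB}-2^{-d}\sigma_A\big)+2^{-d}(w_i'-w_i).
\]
All weights are of order $1/N$, so $\Hel^2(P,Q)\le C(\mathcal J(t)+D^2)$. Also $\Pb(B\ne B')\le\mathcal J(t)$. Proposition~\ref{prop:two} now gives, conditionally on the particles,
\[
\E\rho\big(F(x_i,z),F(x_{i'},z')\big)^2\le C(\mathcal J(t)+D^2).
\]

Compare $X$ and $Y$ through the points $\Phi^f(x_i,(z,z^2,z^3))$ and $\Phi^f(x_{i'},(z',z^2,z^3))$. By \eqref{eq:strong},
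\[
\E\rho(X,Y)^2\le C\big(\delta^2\mu(V^2)+\mathcal J(t)+D^2\big).
\]
Take expectations, and use Lemmas~\ref{lem:alloc} and~\ref{lem:bad} together with $h^2\le\delta^2$. This gives
\[
\cE_{n+1}\le C_n\big(\delta^2+\cE_n+\sqrt{\cE_n\varkappa_N}\big).
\]
Since $\cE_0\le C\delta^2$, induction yields $\cE_n\le C_n\delta^2(1+\varkappa_N/\delta^2)^{1-2^{-n}}$. Proposition~\ref{prop:err} completes the proof.
\end{proof}

\subsection{Technical Results}

\begin{lem}\label{lem:flow}
Let $(v_A)$ be real numbers, indexed by all cells, with $\sum_Av_A=0$ and $\sum_Av_A^2/\pi_A<\infty$. There are numbers $v_{AB}$, for $A\subset B$, such that
\[
\sum_{B\supset A}v_{AB}=v_A,\qquad\sum_{A\subset B}v_{AB}=0,\qquad\sum_{A,B}\frac{v_{AB}^2}{\pi_A}\le C_n\sum_A\frac{v_A^2}{\pi_A}.
\]
\end{lem}

\begin{proof}
We first prove a Poincar\'e inequality for $\pi_n^c$. Let $\mathsf P$ be one step of the coarse Euler scheme, and let $g$ be bounded and $\mathcal C^1$ with bounded gradient. The Gaussian Poincar\'e inequality gives $\mathsf P(g^2)-(\mathsf Pg)^2\le Ch\,\mathsf P|\nabla g|^2$. Differentiating the Euler step and using Cauchy--Schwarz gives $|\nabla\mathsf Pg|^2\le(1+Ch)\mathsf P|\nabla g|^2$.

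Let $k=(n+1)/(2h)$. Then
\[
\mathsf P^k(g^2)-(\mathsf P^kg)^2=\sum_{j<k}\mathsf P^{j}\big[\mathsf P((\mathsf P^{k-j-1}g)^2)-(\mathsf P^{k-j}g)^2\big]\le C_n\mathsf P^k|\nabla g|^2 .
\]
As $\pi_n^c$ is comparable to $\mathsf P^k(x_*,\cdot)$, we obtain $\Var_{\pi_n^c}(g)\le C_n\pi_n^c(|\nabla g|^2)$.

Next we pass to cells. For $\phi=(\phi_A)\in\ell_2(\pi)$, let $\bar\phi_B$ be its $\pi$-average over the cells of $B$, and set
\[
\mathcal D(\phi)=\sum_B\sum_{A\subset B}\pi_A(\phi_A-\bar\phi_B)^2 .
\]
This is a bounded quadratic form that vanishes on constants. Take a smooth partition of unity $(\chi_B)$, made of translates of one function, with $\chi_B$ supported in the interior of $B$. Put $g=\sum_B\bar\phi_B\chi_B$. For $x\in A$,
\[
|g(x)-\phi_A|+|\nabla g(x)|\le C\sum_{B\supset A}|\phi_A-\bar\phi_B| .
\]
Hence $\Var_\pi(\phi)\le C_n\mathcal D(\phi)$, first for bounded $\phi$ and then for all $\phi$ by density.

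By the Riesz representation theorem, there is a $\phi$ with $\mathcal D(\phi,\phi')=\sum_Av_A\phi_A'$ for all $\phi'$. Set $v_{AB}=\pi_A(\phi_A-\bar\phi_B)$. The two identities hold, and
\[
\sum_{A,B}\frac{v_{AB}^2}{\pi_A}=\mathcal D(\phi)=\sum_Av_A\phi_A\le\Big(C_n\mathcal D(\phi)\sum_A\frac{v_A^2}{\pi_A}\Big)^{1/2}.
\]
This gives the inequality.
\end{proof}

\begin{lem}\label{lem:alloc}
There is an allocation with $\mathcal J(t)\le C_n(D^2+D\sqrt{\mathsf b})$.
\end{lem}

\begin{proof}
Recall that $\sigma_A=w_A'-w_A$, which is zero on unoccupied cells, and that $\sum_A\sigma_A=0$. Define
\[
v_A=\sigma_A\I\{A\text{ good}\}-\pi_A\sum_{A'\text{ good}}\sigma_{A'} .
\]
Then $\sum_Av_A=0$. By \eqref{eq:excess} and Cauchy--Schwarz,
\[
\sum_A\frac{v_A^2}{\pi_A}\le\sum_{A\text{ good}}\frac{\sigma_A^2}{\pi_A}\le CD^2,\qquad
\sum_A|\sigma_A-v_A|\le2\sum_{A\text{ bad}}|\sigma_A|\le CD\sqrt{\mathsf b}.
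\]
Take $v_{AB}$ from Lemma~\ref{lem:flow} and put $j_{AB}=v_{AB}-2^{-d}v_A$. Then $\sum_Bj_{AB}=0$ and $\sum_{A,B}j_{AB}^2/\pi_A\le C_nD^2$.

Call $A$ \emph{usable} if it is good and $\max_B|j_{AB}|\le2^{-d}w_A'$. Then
\[
t_{AB}=2^{-d}w_A'+j_{AB}\I\{A\text{ usable}\}
\]
is an allocation, with $r_{AB}=2^{-d}\sigma_A+j_{AB}\I\{A\text{ usable}\}$. The quadratic part of its cost is at most $C_nD^2$.

For the other part, $\sum_{A\subset B}v_{AB}=0$ gives
\[
\sum_{A\subset B}r_{AB}=\sum_{A\subset B}\Big(2^{-d}(\sigma_A-v_A)-j_{AB}\I\{A\text{ not usable}\}\Big).
\]
The terms $\sigma_A-v_A$ were bounded above. By Cauchy--Schwarz, the bad cells contribute at most $C_nD\sqrt{\mathsf b}$ to $\sum_{A,B}|j_{AB}|$. If $A$ is good but not usable, then $\max_B|j_{AB}|\ge\pi_A/C$, so $\sum_B|j_{AB}|\le C\sum_Bj_{AB}^2/\pi_A$. These cells contribute at most $C_nD^2$.
\end{proof}

\begin{lem}\label{lem:bad}
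$\E\,\mathsf b\le C_n\varkappa_N$.
\end{lem}

\begin{proof}
The identity \eqref{eq:tele} holds for any bounded measurable function. Apply it to $\varphi=\I_A$ with $s=c$. Here $0\le u_p^c\le1$ and $u_p^c\le C_n(M^c)^{n-p}\I_A$. Therefore
\[
\E|S_p^c|^2=\frac1N\E\,\bar\eta_p^c\big((\psi_p^c)^2\big)\le\frac{C_n}N\E\,\bar\eta_p^c(u_p^c)\le\frac{C_n}N(M^c)^{n+1}(x_*,A)\le\frac{C_n\pi_A}N .
\]
It follows that $\E(w_A-\pi_A)^2\le C_n\pi_A/N$. We also have $\E w_A\le C_n\pi_A$.

On a bad cell, $w_A+\pi_A\le C(w_A-\pi_A)^2/\pi_A$. Hence
\[
\E\,\mathsf b\le C_n\sum_A\min\{\pi_A,1/N\}.
\]
By \eqref{eq:tail}, the sum is at most $C_n(r^d/N+e^{-r^2/C_n})$ for every $r\ge1$. Take $r$ to be a large multiple of $\sqrt{\log2N}$.
\end{proof}

\end{document}
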